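\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[noend]{algorithmic}

\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\nz}{\ast}
\newcommand{\id}{\operatorname{id}}

\title{A short proof that strong structural controllability
can be verified in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Weber, Reissig and Svaricek
that $\mathcal{O}(n+r+\nu)$ steps suffice to decide strong structural
controllability of a zero-nonzero pattern with $n$ states, $r$ inputs
and $\nu$ non-zero entries, given in a sparse format. The only result
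we quote in the proof is the Hautus criterion. Every term of the
Hautus equations is made an edge of a bipartite multigraph, without
collecting like terms, and a six-line search with one counter per
vertex is run on two such graphs. A single lemma shows that the answer
is correct. If the answer is negative, the lemma also provides an
uncontrollable system with integer coefficients.
\end{abstract}

\section{Introduction}
\label{s:intro}
Suppose that all we know about the real or complex matrices $A$ and
$B$ in the system
\begin{equation}
\label{e:system}
\dot x(t)=Ax(t)+Bu(t)
\end{equation}
is which of their entries vanish. This information is recorded in
structural matrices $\sA\in\{0,\nz\}^{n\times n}$ and
$\sB\in\{0,\nz\}^{n\times r}$, where $\nz$ marks a non-zero entry.
The pair $(\sA,\sB)$ is \emph{strong structurally controllable} if
every system \eqref{e:system} consistent with it is controllable.

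The notion goes back to Mayeda and Yamada \cite{MY}. Tests that take
cubic and quadratic time in $n$ were given in \cite{RSW} and
\cite{CM}, respectively. Weber, Reissig and Svaricek \cite{WRS}
obtained the bound $\mathcal{O}(n+r+\nu)$, where $\nu$ counts the
$\nz$-entries. They implement a method from \cite{HRS,RHS} on
cross-linked sparse arrays that are reordered during the computation,
and they quote the correctness of that method.

A related line of work describes strong structural controllability by
a coloring process called zero forcing \cite{MZC,TD}. In particular,
Jia, van Waarde, Trentelman and Camlibel \cite{JWTC} reduce the
property to two rank conditions, and these to a coloring rule that can
be checked in polynomial time. For simple undirected graphs, Brimkov,
Fast and Hicks \cite[Prop.~1]{BFH} carry out zero forcing in linear
time.

In this paper, we derive the theorem of \cite{WRS}, in full
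generality, directly from the Hautus criterion. Two choices make the
proof short. Firstly, a diagonal entry $A_{i,i}-\lambda$ is
represented by one edge for each of its non-zero summands. Then every
edge has a non-zero coefficient, and neither the diagonal nor the case
$\lambda\neq0$ needs a rule of its own. Secondly, rows and columns are
processed by the same instruction and differ only in the initial value
of a counter. Then the algorithm never has to locate the last
remaining entry of a column, which is the purpose of the linked arrays
in \cite{WRS}.

The underlying principles are known. Zero forcing rests on the fact
that a vanishing sum cannot have exactly one non-zero term \cite{AIM},
and choosing entries so that column sums vanish is the usual way to
prove converse statements; see e.g.\ \cite{MZC,JWTC}. Propagation by
counters is familiar from topological sorting \cite{Kahn}, Horn
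satisfiability \cite{DG} and the peeling decoder for erasure codes
\cite{LMSS}. Our parallel edges correspond to the rule that the sum of
two $\nz$-entries is an arbitrary entry \cite{JWTC,SWCT}. What we
contribute is the formulation that combines these principles into one
brief argument.

Section~\ref{s:notation} fixes the notation, and
Section~\ref{s:review} recalls the Hautus criterion. The theorem and
its complete proof are in Section~\ref{s:main}. In
Section~\ref{s:discussion} we work through two examples and compare
the proof with earlier ones.

\section{Notation and terminology}
\label{s:notation}
We write $[1;n]$ for $\{1,\dots,n\}$ and $\id$ for the $n\times n$
identity matrix, and we fix $\mathbb{F}\in\{\mathbb{R},\mathbb{C}\}$.
The pair $(\sA,\sB)$ is regarded as one structural matrix $\sX$ of
size $n\times(n+r)$. A \emph{realization} of $\sX$ is a matrix
$X=(A,B)$ over $\mathbb{F}$ of that size with $X_{i,j}\neq0$ exactly
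when $\sX_{i,j}=\nz$.

Graphs may have parallel edges. These are always counted separately,
in particular in the degree $\deg(v)$ of a vertex $v$.

As in \cite{WRS}, an array access or an elementary operation on an
index takes constant time. The input consists of $n$, $r$ and a list
of the positions of the $\nz$-entries, each occurring once, in any
order. The compressed column format used in \cite{WRS} yields such a
list in time $\mathcal{O}(n+r+\nu)$.

\section{Review of the Hautus criterion}
\label{s:review}
We use the following textbook result about a single system; see
e.g.\ \cite[Lemma~3.3.7]{Sontag}.

\begin{theorem}
\label{th:hautus}
The system \eqref{e:system} is controllable if and only if there are
no $\lambda\in\mathbb{C}$ and $y\in\mathbb{C}^n\setminus\{0\}$ with
\begin{equation}
\label{e:hautus}
y^T(A-\lambda\id,\;B)=0.
\end{equation}
\end{theorem}

\section{The main result}
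\label{s:main}

\subsection{Main result}
The following is \cite[Th.~IV.1]{WRS}.

\begin{theorem}
\label{th:main}
Given a pair $(\sA,\sB)\in\{0,\nz\}^{n\times(n+r)}$ with $\nu$ entries
equal to $\nz$, one can decide in time $\mathcal{O}(n+r+\nu)$ whether
it is strong structurally controllable.
\end{theorem}

\subsection{Data structures}
\label{ss:data}
For $L\in\{0,1\}$, let $\Gamma_L$ be the bipartite graph with
\emph{row vertices} $p_1,\dots,p_n$, \emph{column vertices}
$q_1,\dots,q_{n+r}$, and
\begin{itemize}
\item an \emph{entry edge} $p_iq_j$ whenever $\sX_{i,j}=\nz$,
\item if $L=1$, also a \emph{shift edge} $p_iq_i$ for each
$i\in[1;n]$.
\end{itemize}
Thus $\Gamma_1$ has two parallel edges $p_iq_i$ if $\sA_{i,i}=\nz$.
We store $\Gamma_L$ by adjacency lists, which are never modified.

The graph $\Gamma_0$ describes \eqref{e:hautus} for $\lambda=0$, and
$\Gamma_1$ does so for $\lambda\neq0$. Accordingly, we say that
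$\lambda$ has \emph{type} $0$ or $1$. Given a realization $X$, a
number $\lambda$ of type $L$ and $y\in\mathbb{C}^n$, let the
\emph{term} of an edge of $\Gamma_L$ be $X_{i,j}y_i$ for the entry
edge $p_iq_j$, and $-\lambda y_i$ for the shift edge $p_iq_i$. All
coefficients are non-zero, and the terms at $q_j$ add up to the $j$-th
component of the left-hand side of \eqref{e:hautus}. Hence:
\begin{itemize}
\item[(R)] The term of an edge at $p_i$ is zero if and only if
$y_i=0$.
\item[(C)] Equation \eqref{e:hautus} holds if and only if the terms at
each column vertex sum to zero.
\end{itemize}

\subsection{Algorithm}
\subsubsection{The search}
For a solution of \eqref{e:hautus}, properties (R) and (C) show that
all terms at a vertex $v$ vanish as soon as $t(v)$ of them do, where
\[
t(p_i):=1,\qquad t(q_j):=\deg(q_j)-1.
\]
The algorithm in Fig.~\ref{fig:alg} propagates this information.

\begin{figure}[t]
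\begin{algorithmic}[1]
\item[\textbf{Input}] $\Gamma_L$
\STATE $c(v):=t(v)$ for every vertex $v$
\STATE $Q:=$ list of all vertices $v$ with $c(v)=0$
\FOR{each $v$ in $Q$ in turn, including those appended below}
\FOR{each edge $vw$ at $v$}
\STATE $c(w):=c(w)-1$
\STATE \textbf{if} $c(w)=0$ \textbf{then} append $w$ to $Q$
\ENDFOR
\ENDFOR
\item[\textbf{Output}] $V_L:=\{i\in[1;n]\mid c(p_i)=1\}$
\end{algorithmic}
\caption{\label{fig:alg}The search. The pair $(\sA,\sB)$ is accepted
if and only if $V_0=V_1=\emptyset$.}
\end{figure}

We say that lines 5 and 6 \emph{traverse} the edge from $v$ to $w$.
Counters only decrease, so each vertex enters $Q$ at most once.
Therefore each edge is traversed at most once in each direction, and
the algorithm terminates. A vertex $v$ enters $Q$ precisely when
$t(v)$ of its edges have been traversed towards it. (This never
happens for an isolated column vertex, where $t(v)=-1$.) In
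particular, $i\in V_L$ if and only if $p_i$ never enters $Q$.

\subsubsection{Correctness and complexity}
One lemma relates the output to \eqref{e:hautus}.

\begin{lemma}
\label{l:core}
Let $L\in\{0,1\}$.
\begin{itemize}
\item[(i)] If \eqref{e:hautus} holds for a realization of $\sX$ and
some $\lambda$ of type $L$, then $y_i=0$ for all $i\notin V_L$.
\item[(ii)] There is a realization with integer entries for which
\eqref{e:hautus} holds with $\lambda=-L$ and with $y\in\{0,1\}^n$ the
indicator vector of $V_L$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We show by induction along $Q$ that all terms at each $v\in Q$
vanish. When $v$ enters $Q$, $t(v)$ of its edges have been traversed
from earlier members of $Q$, so their terms vanish. The remaining
terms at $v$ then vanish by (R) if $v$ is a row vertex, and by (C) if
$v$ is a column vertex. In the case $v=p_i$ we have $t(v)=1$, so (R)
also gives $y_i=0$.

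(ii) Let $d_j$ be the number of edges between $q_j$ and
$\{p_i\mid i\in V_L\}$. Then $d_j\neq1$. Otherwise, $\deg(q_j)-1$
edges join $q_j$ to members of $Q$, so $q_j$ enters $Q$. Its one
remaining edge is then traversed, which puts some $p_i$ with
$i\in V_L$ into $Q$, a contradiction.

Give every $\nz$-entry the value $1$. For each $j$ with $d_j\geq2$, at
most one of the $d_j$ edges is a shift edge, so we can choose an entry
edge among them and change the value of its entry to $1-d_j\neq0$.
This defines a realization. For the stated $\lambda$ and $y$, all
terms at $q_j$ vanish if $d_j=0$. If $d_j\geq2$, the non-zero terms at
$q_j$ are $d_j-1$ ones and the number $1-d_j$. So \eqref{e:hautus}
holds by (C).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Run the algorithm for $L=0$ and $L=1$. If $V_0=V_1=\emptyset$, then
every realization is controllable by Lemma~\ref{l:core}(i) and
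Theorem~\ref{th:hautus}. If some $V_L$ is non-empty, then the
realization in Lemma~\ref{l:core}(ii) is not controllable, again by
Theorem~\ref{th:hautus}.

The graph $\Gamma_L$ has $2n+r$ vertices and at most $\nu+n$ edges.
Starting from empty lists, one pass over the edges produces the
adjacency lists and the degrees. Lines 1 and 2 and the output take
time $\mathcal{O}(n+r)$. The list $Q$ is an array of length $2n+r$
that is filled and read from left to right, and there are at most
$2(\nu+n)$ traversals, each taking constant time. The total is
$\mathcal{O}(n+r+\nu)$.
\end{proof}

\section{Examples and comparison}
\label{s:discussion}
Nothing in this section is needed for Theorem~\ref{th:main}.

\subsection{Examples}
\begin{example}
The pair in \cite[Ex.~IV.2]{WRS} has $n=6$, $r=2$ and $\nz$-entries at
$(1,4)$, $(2,2)$, $(2,7)$, $(3,1)$, $(3,7)$, $(4,6)$, $(5,1)$, $(6,4)$
and $(6,8)$. The runs for $L=0$ and $L=1$ end with the lists
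\begin{gather*}
q_2,q_6,q_8,p_2,p_4,p_6,q_7,q_4,p_3,p_1,q_1,p_5,\\
q_3,q_5,q_8,p_3,p_5,p_6,q_7,q_1,q_6,p_2,p_1,p_4,q_2,q_4,
\end{gather*}
respectively. Both contain all row vertices, so the pair is strong
structurally controllable.
\end{example}

\begin{example}
The following pair is taken from \cite[Sec.~IV]{JWTC}:
\[
\sA=\begin{pmatrix}\nz&\nz\\0&0\end{pmatrix},\qquad
\sB=\begin{pmatrix}\nz\\\nz\end{pmatrix}.
\]
For $L=0$ we obtain $Q=(q_1,q_2,p_1,q_3,p_2)$, so $V_0=\emptyset$. In
$\Gamma_1$ every column vertex has degree $2$, so $Q$ stays empty and
$V_1=\{1,2\}$. Lemma~\ref{l:core}(ii) yields
\[
A=\begin{pmatrix}-1&-1\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}-1\\1\end{pmatrix},
\]
which is indeed not controllable, since $AB=0$. Had the two edges
$p_1q_1$ been merged, the pair would have been wrongly accepted.
\end{example}

\subsection{Comparison with earlier proofs}
The proof in \cite{WRS} starts from the quoted correctness of a
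high-level method \cite[Th.~III.3]{WRS}. It then uses an algorithm of
forty lines, a subroutine of ten lines, and two lemmas on the arrays
that link $\sX$ to its transpose. Lemma~\ref{l:core} replaces the
quoted theorem, including its separate statements for $\lambda=0$ and
for all $\lambda\neq0$. The subroutine and the two lemmas have no
counterpart here.

The effect of the shift edges can be seen as follows. For $L=1$ and a
set $V$ of remaining rows, \cite{WRS} maintains two sets under
different rules. One consists of the columns $j\notin V$ with exactly
one $\nz$-entry in the rows $V$, the other of the columns $j\in V$
with none. In $\Gamma_1$, these are the two ways in which $q_j$ can
have exactly one edge to the rows $V$.

The shortest other route that we know of is assembled from later
work, and has three steps. One reduces the problem to two rank
conditions on patterns with a third symbol ``?'' for arbitrary entries
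\cite[Th.~7]{JWTC}. One then characterizes those conditions by a
coloring rule that distinguishes two kinds of edges
\cite[Th.~11]{JWTC}. Finally, one adapts \cite[Alg.~1]{BFH} to that
rule, with colors, counters and a search for the uncolored neighbor of
each forcing vertex. In our proof the first step is absent, because
(R) and (C) hold for the Hautus equations as they stand. Nor is there
an intermediate coloring rule whose implementation has to be verified.
Lemma~\ref{l:core} argues directly on the list $Q$, and the search
treats all edges alike.

\begin{remark}
The patterns of \cite{JWTC} can be tested by the same search, in time
$\mathcal{O}(n+r+\nu)$, where $\nu$ now counts both the $\nz$-entries
and the ?-entries. Represent each ?-entry by two parallel entry edges.
Every element of $\mathbb{F}$ is a sum of two non-zero elements, which
we take as the coefficients of these edges. Then (R), (C) and the
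proof of Lemma~\ref{l:core}(i) remain valid. In the proof of (ii),
assign the values $1$ and $1-d_j$ to the entry edges, and let
$X_{i,j}$ be the sum of the values on the entry edges $p_iq_j$. Each
graph has at most $2\nu+n$ edges, which gives the time bound.
\end{remark}

\end{document}
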